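\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Manipulation of Random Stable Matchings\\ using Minimal Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Gon14} has shown that in a market with $n$ men and $n$ women, the coalition of all women can dictate the outcome of the men-proposing Gale-Shapley algorithm using fewer than $n$ blacklist entries. These entries may, however, all belong to one woman. We determine, up to a factor of $n^{o(1)}$, the best average rank that a smaller coalition can secure for the women in a uniformly random market when \emph{every} blacklist is short or empty. The coalition is fixed in advance and sees all preferences, and everyone else is truthful.

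Without blacklists, there is a sharp threshold at $\frac{2\pi^2}{3}\cdot\frac{n}{\ln^3 n}$ members. Below it, almost all women get partners of rank $n^{1-o(1)}$, whatever the coalition reports. At $\lambda>1$ times the threshold, the least attainable average rank is $n^{1/\sqrt{\lambda}+o(1)}$. The same law holds with a polylogarithmic surplus of women. It also holds if each member may blacklist a polylogarithmic number $b$ of men. The threshold is then asymptotically unchanged for $b=o(\ln n)$, and becomes $\frac{2\pi^2}{3}\cdot\frac{n}{b\ln^2 n}$ for $b=\omega(\ln n)$.
\end{abstract}

\noindent\textbf{Keywords}: Matching; Deferred Acceptance; Manipulation; Blacklist; Random Market; Sharp Threshold

\section{Introduction}

The men-proposing algorithm of \citet{GS62} finds the stable matching that is best for the men and worst for the women. The gap between the sides is typically large. If $n$ men and $n$ women have independent, uniformly random preferences, then the average rank of a man's partner is about $\ln n$, while that of a woman's partner is about $n/\ln n$ \citep{Pit89}.

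The women can do better by lying. The classical manipulation \citep{GaS85} is to truncate their preference lists, that is, to place many men on a \emph{blacklist} of men declared unacceptable. \citet{GI89} asked what can be achieved by also permuting the lists. \citet{Gon14} has shown that the coalition of all women can then force any perfect matching that is acceptable to the men, using at most $n-1$ blacklist entries in total. He has also shown that a single woman may have to carry all of these entries.

One long blacklist is enough to overturn a random market: a single woman who truncates optimally brings the women's expected average rank down to about $\ln^2 n$ \citep{Kup26}. However, a long blacklist is easy to notice and easy to forbid. Suppose that the clearinghouse insists on complete, or nearly complete, lists. How many women must then collude, and what can they obtain? We answer both questions.

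\begin{thm}[Special case of Theorems~\ref{manip} and~\ref{tight}]\label{intro}
Let $n$ men and $n$ women have independent, uniformly random, complete preferences. Let $\lambda>0$ be a constant, and fix in advance a coalition of
\[
(\lambda+o(1))\cdot\frac{2\pi^2}{3}\cdot\frac{n}{\ln^3 n}
\]
women. Its members see all preferences and may submit any complete lists, while everyone else is truthful. With probability tending to $1$, the least average rank of the women that the coalition can bring about in the men-proposing algorithm is
\[
n^{\min\{1,\,1/\sqrt{\lambda}\}+o(1)}.
\]
\end{thm}

Forbidding blacklists thus raises the number of conspirators that is needed for a polynomial improvement in the average rank from $1$ to $(\frac{2\pi^2}{3}+o(1))\,n/\ln^3 n$. This is still a vanishing fraction of the women. Four times as many bring the average rank down to $n^{1/2+o(1)}$, and $\omega(n/\ln^3 n)$ bring it down to $n^{o(1)}$.

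In Section~\ref{coalitions} we also give the rate at which blacklists substitute for conspirators. Let each member be allowed to blacklist $b$ men, where $b$ is at most polylogarithmic in $n$. If $b=o(\ln n)$, then Theorem~\ref{intro} is unchanged. If $b=\omega(\ln n)$, then what matters for a coalition of $k$ women is its combined allowance $kb$, whose critical value is $\frac{2\pi^2}{3}\,n/\ln^2 n$.

The same results hold when women outnumber men by a polylogarithmic amount. In that case, the women's average rank is of order $n/\ln n$ in every matching that is stable under the true preferences \citep{AKL17}. A vanishing fraction of the long side can therefore remove its disadvantage, up to a factor of $n^{o(1)}$, without anyone leaving the market or being blacklisted.

Full proofs are given in the appendix.

\section{Additional Related Work}

\citet{TST01} compute the best complete list for a single manipulating woman, and report simulations suggesting that few women gain from such manipulations in random markets. \citet{KM09} characterize the matchings that the women can obtain using complete lists. Our starting point, Lemma~\ref{root}, is a simple form of the obstruction that appears in their characterization and in the lower bounds of \citet{Gon14}. \citet{VG17} and \citet{DST15} study permutation manipulations, by one woman and by coalitions respectively, with an emphasis on outcomes that remain stable under the true preferences. We do not impose that restriction.

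In random markets, \citet{IM05} and \citet{KP09} show that few participants can gain by manipulating alone when the proposers' lists are short. For complete true preferences, \citet{Kup20,Kup26} determines the effect of one woman with an unrestricted blacklist. \citet{NNV21} study how many women with unrestricted blacklists are needed to reach the women-optimal stable matching. We know of no published result on the power of coalitions with restricted blacklists in random markets.

Our analysis exposes preferences one proposal at a time, as in \citet{Wil72}. It leads to a critical recursion involving minima and sums. This recursion is related to Pemantle's min-plus binary tree, solved by \citet{AC17}, in which $\pi^2$ also appears; we do not use their results. Processing the cheapest item first is the generalization of Dijkstra's algorithm due to \citet{Knu77}. Lemma~\ref{labels} is an instance of the coupling method of \citet{McD80}, which \citet{FK16} have applied to rainbow structures.

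\section{Model and Preliminaries}

Let $M$ be a set of $n$ men and let $W$ be a set of $n+d$ women, where $d\ge0$. Each participant's true preference list is a uniformly random ordering of the whole other side, independently of all others. The \emph{rank} of a woman in a matching is the position of her partner in her true list, or $n+1$ if she is unmatched. A man and a woman \emph{block} a matching if each truly prefers the other to his or her situation in it.

\begin{defn}[The Gale-Shapley Algorithm]
As long as some man is held by no woman and has not been rejected by all women, such a man proposes to his favourite among those who have not rejected him. Each woman holds the proposer who is highest on her submitted list, and rejects all other proposers, including all who are missing from that list. The pairs held at the end form the \emph{outcome}.
\end{defn}

Neither the outcome nor the set of proposals depends on the order in which the men act \citep{MW71}.

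\begin{defn}[Manipulation]
Let $C\subseteq W$ and let $b\ge0$ be an integer. In a \emph{$(C,b)$-manipulation}, each woman in $C$ submits an arbitrary list that omits at most $b$ men, and all other participants submit their true lists. The submitted lists may depend on all true preferences. The set $C$ may not.
\end{defn}

\begin{lemma}\label{root}
Under every $(C,b)$-manipulation, no woman outside $C$ belongs to a pair that blocks the outcome, and some woman receives at most $b+1$ proposals.
\end{lemma}

\begin{proof}
The outcome is stable under the submitted lists \citep{GS62}, which gives the first claim. If some woman ends unmatched, then she has blacklisted all of her proposers. Otherwise $d=0$, and the run ends at the moment at which the last woman first holds a man. She has blacklisted all of her earlier proposers.
\end{proof}

\section{Coalitions}\label{coalitions}

\subsection{The Threshold and the Exponent}

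Truthful women gain as the run gets longer. The coalition should therefore keep proposals away from some woman for as long as it can.

\begin{ex}[Na\"{\i}ve shielding]\label{naive}
Let $d=0$, $w\in W$ and $t<n$. Suppose that every man who ranks $w$ among his top $t$ choices can be assigned a distinct member of $C$ whom he prefers to $w$. If each of these members ranks her man first, then none of these men ever proposes to $w$. The run therefore cannot end before some man has been rejected $t$ times.
\end{ex}

For a typical $w$, about $n/|C|$ men prefer her to all members of $C$, so Example~\ref{naive} calls for a large coalition. A smaller one has to arrange for \emph{truthful} women to hold these men. Our main result determines how far this can be taken.

Throughout, $b$ and $d$ are bounded by a fixed power of $\ln n$. Let $s$ be the solution $s>b$ of
\[
s-b-b\ln(s/b)=\ln n,
\]
with $s=\ln n$ when $b=0$. Thus $s$ is roughly the mean at which a Poisson variable is at most $b$ with probability $1/n$. We have $s\sim\ln n$ if $b=o(\ln n)$, and $s\sim b$ if $b=\omega(\ln n)$. Write $k=|C|$, put
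\[
k^*=\frac{2\pi^2}{3}\cdot\frac{n}{s\ln^2 n},
\]
and assume that $k/k^*\to\lambda\in[0,\infty]$. Let $\theta=\min\{1,1/\sqrt\lambda\}$.

\begin{thm}[Manipulation by a Small Coalition]\label{manip}
For every $\eps>0$, with probability tending to $1$ there is a $(C,b)$-manipulation under which the women's average rank is at most $n^{\theta+\eps}$, and in which at most $d+1$ blacklists are nonempty.
\end{thm}

No manipulation does better, even if all but a small fraction of the women are sacrificed.

\begin{thm}[Tightness of Theorem~\ref{manip}]\label{tight}
For every $\eps>0$, with probability tending to $1$, under every $(C,b)$-manipulation fewer than $n^{1-\eps/6}$ women have rank less than $n^{\theta-\eps}$.
\end{thm}

Theorem~\ref{intro} follows by taking $b=d=0$. Since $k=n^{1-o(1)}$ whenever $\lambda>0$, the two theorems also settle what the coalition can obtain for itself.

\begin{cor}[The Coalition's Own Ranks]
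If $\lambda>0$, then with probability tending to $1$, the least average rank of the members of $C$ over all $(C,b)$-manipulations is $n^{\theta+o(1)}$.
\end{cor}

\begin{remark}
These results concern exponents. They do not exclude gains by a factor of $n^{o(1)}$ below the threshold. Also, the manipulation in Theorem~\ref{manip} may harm some women, including members of $C$, and we do not claim that it is an equilibrium.
\end{remark}

\subsection{Proof Outline}

To keep a man away from a woman, we need a \emph{guardian} whom he prefers to her and who will never reject him. A member of $C$ can guard one man by ranking him first. A truthful woman can guard him if all the men she prefers to him are in turn kept away from her. The cost of stopping a man is thus a minimum, over guardians, of a sum, over rivals. Roughly speaking, we show that the cheapest system of guardians that shields a woman has size $n^{1/\sqrt\lambda+o(1)}$. If the men are to be pushed down to rank $t$, then each truthful guardian needs about $t$ further guardians. This allows $t\approx n^{1-\theta}$, at which point the women have rank about $n^\theta$.

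We compute the cost by letting the women propose, with the members of $C$ proposing to everyone. Many rejection chains then run side by side. Each carries a weight, and a chain that runs into the trail of another adds the weight of that trail to its own. We always advance the lightest chain. Let $g_i$ be the normalized number of steps taken with weight $i$. When all weights first exceed $c$, every chain has just been stopped by a collision. Counting collisions gives, asymptotically,
\[
\sum_{i,j\le c,\ i+j>c}g_ig_j=1.
\]
For $g_i=1/i$ the left-hand side equals $\sum_{j\le c}1/j^2$, which is the source of $\pi^2$.

For Theorem~\ref{manip}, it remains to ensure that no member of $C$ guards two men (Lemma~\ref{labels}), and to turn a long run into good ranks. For Theorem~\ref{tight}, the difficulty is that different branches of a system might share their guardians, so that costs would not add up. We show that the relevant graph is so close to a forest that such sharing does not affect the exponent (Lemmas~\ref{sparse} and~\ref{contract}).

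\begin{thebibliography}{99}
\small
\bibitem[Ashlagi et~al.(2017)]{AKL17} I.~Ashlagi, Y.~Kanoria, and J.~D. Leshno. Unbalanced random matching markets: The stark effect of competition. \emph{Journal of Political Economy}, 125(1):69--98, 2017.
\bibitem[Auffinger and Cable(2017)]{AC17} A.~Auffinger and D.~Cable. Pemantle's min-plus binary tree. arXiv:1709.07849, 2017.
\bibitem[Deng et~al.(2015)]{DST15} Y.~Deng, W.~Shen, and P.~Tang. Coalitional permutation manipulations in the Gale-Shapley algorithm. arXiv:1502.07823, 2015.
\bibitem[Ferber and Krivelevich(2016)]{FK16} A.~Ferber and M.~Krivelevich. Rainbow Hamilton cycles in random graphs and hypergraphs. In \emph{Recent Trends in Combinatorics}. Springer, 2016.
\bibitem[Gale and Shapley(1962)]{GS62} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.
\bibitem[Gale and Sotomayor(1985)]{GaS85} D.~Gale and M.~Sotomayor. Ms.\ Machiavelli and the stable matching problem. \emph{American Mathematical Monthly}, 92(4):261--268, 1985.
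\bibitem[Gonczarowski(2014)]{Gon14} Y.~A. Gonczarowski. Manipulation of stable matchings using minimal blacklists. In \emph{EC}, 2014. arXiv:1307.7477.
\bibitem[Gusfield and Irving(1989)]{GI89} D.~Gusfield and R.~W. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.
\bibitem[Immorlica and Mahdian(2005)]{IM05} N.~Immorlica and M.~Mahdian. Marriage, honesty, and stability. In \emph{SODA}, pages 53--62, 2005.
\bibitem[Knuth(1977)]{Knu77} D.~E. Knuth. A generalization of Dijkstra's algorithm. \emph{Information Processing Letters}, 6(1):1--5, 1977.
\bibitem[Kobayashi and Matsui(2009)]{KM09} H.~Kobayashi and T.~Matsui. Successful manipulation in stable marriage model with complete preference lists. \emph{IEICE Transactions on Information and Systems}, E92.D(2):116--119, 2009.
\bibitem[Kojima and Pathak(2009)]{KP09} F.~Kojima and P.~A. Pathak. Incentives and stability in large two-sided matching markets. \emph{American Economic Review}, 99(3):608--627, 2009.
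\bibitem[Kupfer(2020)]{Kup20} R.~Kupfer. The influence of one strategic agent on the core of stable matchings. In \emph{WINE}, 2020. arXiv:1806.04034.
\bibitem[Kupfer(2026)]{Kup26} R.~Kupfer. One strategic woman: Sharp ranks and a persistent core. arXiv:2611.06175, 2026.
\bibitem[McDiarmid(1980)]{McD80} C.~McDiarmid. Clutter percolation and random graphs. \emph{Mathematical Programming Study}, 13:17--25, 1980.
\bibitem[McVitie and Wilson(1971)]{MW71} D.~G. McVitie and L.~B. Wilson. The stable marriage problem. \emph{Communications of the ACM}, 14(7):486--490, 1971.
\bibitem[Ndiaye et~al.(2021)]{NNV21} N.~Ndiaye, S.~Norin, and A.~Vetta. Descending the stable matching lattice: How many strategic agents are required to turn pessimality to optimality? In \emph{SAGT}, pages 281--295, 2021.
\bibitem[Pittel(1989)]{Pit89} B.~Pittel. The average number of stable matchings. \emph{SIAM Journal on Discrete Mathematics}, 2(4):530--549, 1989.
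\bibitem[Teo et~al.(2001)]{TST01} C.-P. Teo, J.~Sethuraman, and W.-P. Tan. Gale-Shapley stable marriage problem revisited: Strategic issues and applications. \emph{Management Science}, 47(9):1252--1267, 2001.
\bibitem[Vaish and Garg(2017)]{VG17} R.~Vaish and D.~Garg. Manipulating Gale-Shapley algorithm: Preserving stability and remaining inconspicuous. In \emph{IJCAI}, 2017.
\bibitem[Wilson(1972)]{Wil72} L.~B. Wilson. An analysis of the stable marriage assignment algorithm. \emph{BIT}, 12(4):569--575, 1972.
\end{thebibliography}

\appendix
\section{Proofs}

Enlarging $C$ only adds manipulations, and $\theta$ is continuous in $\lambda\in[0,\infty]$. We may therefore assume that $0<\lambda<\infty$. We write $\Lambda$ for a fixed power of $\ln n$ whose exponent may grow from one occurrence to the next. Thus $\ln n\le s\le\Lambda$ and $n/k\le\Lambda$. ``With high probability'' (w.h.p.) means with probability $1-n^{-\Omega(1)}$.

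Let $I(t)=t-b-b\ln(t/b)$ for $t\ge b$, and let $I(t)=0$ for $0\le t<b$. By Stirling's formula, a Poisson variable of mean $t$ is at most $b$ with probability at least $e^{-I(t)}/\Lambda$. By Chernoff's bound, a binomial variable of mean $t\le\Lambda$ is at most $b+1$ with probability at most $\Lambda e^{-I(t)}$. Since $I$ is convex, $I(0)=0$ and $I(s)=\ln n$, we have
\begin{equation}\label{tail}
I(\beta s)\le\beta\ln n\quad(0\le\beta\le1),\qquad I(\beta s)\ge\beta\ln n\quad(\beta\ge1).
\end{equation}

\subsection{The Exploration}

We generate the preferences from \emph{scores}. Man $m$ prefers women $w$ with smaller $X_{mw}$, and woman $w$ prefers men $m$ with smaller $Y_{mw}$. A participant's score in a matching is the score he or she gives to the partner, or $1$ if there is none.

Let $\rho=\ln^5 n/k$, so that $\rho\le\Lambda/n$. Give each woman an independent Poisson process of unit intensity on $[0,1]\times M\times[0,\rho]$. A point $(y,m,x)$ is an \emph{offer} to $m$, with \emph{position} $y$ and \emph{value} $x$. It is \emph{void} if the same woman has an offer to $m$ at an earlier position.

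If $w$ has a non-void offer $(y,m,x)$, set $X_{mw}=x$ and $Y_{mw}=y$. Otherwise, draw $X_{mw}$ uniformly from $[\rho,1]$, and draw $Y_{mw}\in[0,1]$ independently with density proportional to $e^{-\rho y}$. All scores are then independent. The $X$'s share one density and the $Y$'s share another, both equal to $1+o(1)$ on $[0,1]$. In particular, the preferences are uniformly random.

By Chernoff's and Markov's inequalities, the following hold w.h.p.
\begin{enumerate}
\item[(F1)] Each participant makes or receives at most $\Lambda$ offers, and at most $\sqrt n$ offers are void.
\item[(F2)] For all $w\in W$ and $t\in[0,1]$, both $|\{m:X_{mw}\le t\}|$ and $|\{m:Y_{mw}\le t\}|$ lie between $nt/2-\ln^2n$ and $2nt+\ln^2n$.
\end{enumerate}
From now on, void offers are ignored unless they are mentioned. One offer \emph{beats} another if it is made to the same man and has a smaller value.

\begin{defn}[Exploration]
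Fix disjoint sets $D,P\subseteq W$ and a number $y_0\ge0$, such that $|D|=(1+o(1))k$, $|P|=n-O(k)$ and $ny_0=o(k)$.
\begin{enumerate}
\item We first \emph{read} all offers of $D$, and then all offers of $P$ with position at most $y_0$. The best of these that a man receives is his \emph{seed}.
\item Each woman in $P$ has a \emph{cutoff}, initially $y_0$. Her offers are read as her cutoff reaches them.
\item A man's \emph{threshold} is the value of his best read offer, or $\rho$ if he has none. If he has a best offer and it is not his seed, then he \emph{holds} its maker. Otherwise he is \emph{vacant}.
\item A woman in $P$ who is not held is \emph{free} if her cutoff is below $1$, and is \emph{exhausted} otherwise. We advance the cutoff of one free woman at a time, chosen on the basis of what has been read.
\item The \emph{clock} is the total length of the position intervals read so far. An offer is \emph{$\sigma$-live} if, at clock $\sigma$, it is unread and its value is below its recipient's threshold.
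\end{enumerate}
\end{defn}

The exploration is only a way of exposing the true preferences. It is not the run of the algorithm. In Section~\ref{proof-manip} we also declare void all offers of $D$ to an independently chosen set of $n^{1-\Omega(1)}$ men, and the lemmas below allow for this.

\begin{lemma}\label{regular}
W.h.p., the following hold uniformly for all clock values $\sigma\le2n/s$ reached once the seeds have been read.
\begin{enumerate}
\item The thresholds sum to $(1+o(1))n/\sigma$. There are $(1+o(1))nk/\sigma$ vacant men, their thresholds sum to $(1+o(1))nk/\sigma^2$, and all but an $o(1)$ fraction of them have a seed from $D$.
\item The number of women who are free or exhausted is $(1+o(1))nk/\sigma$.
\item Let $r\le3$, and let $J_1,\dots,J_r\subseteq[\sigma,2n/s]$ be clock intervals of the exploration. Consider the ordered $r$-tuples of distinct $\sigma$-live offers to a common man, in which the $i$'th offer is read during $J_i$. Their number is
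\[
r!\,n\prod_{i=1}^r\frac{|J_i|}{\sigma}\ \pm\ n^{1-\Omega(1)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First treat void offers like all others, and record each offer at the clock value at which it is read. By the strong Markov property, the men receive independent unit-intensity Poisson processes on $[0,2n/s]\times[0,\rho]$. (If the exploration ends earlier, extend them independently.)

A man's threshold at clock $\sigma$ is exponential with rate $\sigma$, up to a truncation that has probability $e^{-\sigma\rho}=n^{-\omega(1)}$. The $r$'th moment of this exponential is $r!/\sigma^r$. The arrival time of his best offer is uniform on $[0,\sigma]$ and independent of its value. Hence the quantities in Parts~1 and~3 have the stated expectations.

After multiplying thresholds by $\sigma$, each quantity is a sum of $n$ independent terms. Each term is at most $\Lambda$, except with probability $n^{-\omega(1)}$. Hoeffding's inequality and a union bound give an error of $O(n^{2/3})$ whenever $\sigma$ and the endpoints are integers. W.h.p.\ every unit of the clock contains at most $\Lambda$ offers, so the same holds for real parameters. Removing the void offers changes only $n^{1-\Omega(1)}$ terms.

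Finally, the number of women in $P$ who are not held differs from the number of vacant men by $\bigl|n-|P|\bigr|=O(k)=o(nk/\sigma)$. This gives Part~2.
\end{proof}

\subsection{Windows}

We run the exploration in \emph{windows}. For a window that starts at clock $\sigma$, an offer is \emph{relevant} if it is $\sigma$-live, or if its maker is held through it at clock $\sigma$. The \emph{first beater} of an offer is the earliest read offer that beats it, where among the initially read offers we consider only seeds. The first beater of a relevant offer is $\sigma$-live.

\begin{defn}[$K$-window]
The \emph{weight} of a free woman is
\[
\ind{\text{she was free at the start of the window}}+\sum_e(\text{weight of the first beater of }e),
\]
where $e$ ranges over her relevant offers that have been read. The weight of an offer read during the window is the weight of its maker just before it is read. In a \emph{$K$-window}, we repeatedly take a free woman of least weight and advance her to her next relevant offer, or to exhaustion. The window ends when no free woman has weight at most $K$.
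\end{defn}

Weights are positive integers. A woman who is left free by an offer of weight $c$ has weight at least $c$. Hence offers are read in nondecreasing order of weight. We call the clock interval in which women of weight $c$ advance \emph{stage $c$}.

\begin{lemma}\label{sequence}
For $g_1,\dots,g_K\ge0$, let $q_c(g)=\sum_{i,j\le c,\ i+j>c}g_ig_j$. Let $\gamma=\sqrt6/\pi$.
\begin{enumerate}
\item If $q_c(g)\ge1$ for all $c\le K$, then $\sum_i g_i\ge\gamma\ln K$.
\item If $q_c(g)\le1$ for all $c\le K$, then $\sum_i g_i\le1+\ln K$, and $\sum_i g_i\le(\gamma+o(1))\ln K$ as $K\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ and $f'$ be the partial sums of sequences $g$ and $g'$ that satisfy $q_c(g)\le q_c(g')$ for all $c$. We claim that $f\le f'$. If this holds below $c$, then
\[
\sum_{i<c}g_if(c-i)\le\sum_{i<c}g_if'(c-i)=\sum_{j<c}g'_jf(c-j)\le\sum_{j<c}g'_jf'(c-j).
\]
Since $f(c)^2=q_c(g)+\sum_{i<c}g_if(c-i)$, the claim follows by induction.

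Let $h_i=1/i$, with partial sums $H_c$. In passing from $q_{c-1}(h)$ to $q_c(h)$ we gain the terms with $i=c$ or $j=c$, whose sum is $2H_c/c-1/c^2$. We lose the terms with $i+j=c$, whose sum is $2H_{c-1}/c$. Hence $q_c(h)=\sum_{j\le c}1/j^2$, which increases from $1$ to $\gamma^{-2}$.

Comparison with $\gamma h$ proves Part~1, and comparison with $h$ proves the first bound of Part~2. For the second, fix $\gamma'\in(\gamma,1)$ and choose $c_0$ with $q_{c_0}(\gamma'h)\ge1$. Let $g'_i=1$ for $i<c_0$ and $g'_i=\gamma'/i$ otherwise. Then $q_c(g')\ge1$ for all $c$, so $\sum_i g_i\le c_0+\gamma'H_K$.
\end{proof}

At clock $\tau$, we define the \emph{progress} of the exploration to be $\sqrt{\tau s/n}$. Let $\sigma_0=k\sqrt{\ln n}$. The progress at clock $\sigma_0$ is $o(1)$.

\begin{lemma}\label{window}
For every $\eta>0$ there is $K_0$ such that the following holds on the event of Lemma~\ref{regular}, for large $n$ and $K_0\le K\le e^{(\ln\ln n)^2}$. A $K$-window that starts at a clock $\sigma\in[\sigma_0,\,3n/(2s)]$ increases the progress by at most $(1+\eta)\sqrt\lambda\,\ln K/\ln n$. If at most $d$ women are exhausted at its end, then it increases the progress by at least $(1-\eta)\sqrt\lambda\,\ln K/\ln n$.
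\end{lemma}

\begin{proof}
Let $\delta=\sqrt{k/\sigma}$, so that $1/\Lambda\le\delta\le\ln^{-1/4}n$. Consider a moment in stage $c$, and write $\sigma\delta g_i$ for the length of stage $i$ so far. Suppose for now that $\sum_i g_i\le3\ln K$. Then the clock is $(1+o(1))\sigma$, so $(1+o(1))n\delta^2$ women are free or exhausted.

Call an unordered pair of $\sigma$-live offers to a common man, both already read, a \emph{collision} if their weights sum to more than $c$. Apply Lemma~\ref{regular}(3) to each of the at most $K^2=n^{o(1)}$ pairs of stages. It shows that the number of collisions is $n\delta^2(q_c(g)+o(1))$. It also shows that the number of triples of read $\sigma$-live offers to a common man is $O(n\delta^3\ln^3K)=o(n\delta^2)$.

Suppose that a collision consists of the only two $\sigma$-live offers that its man has received. Once both were read, the weight of the maker of the worse one was the sum of their weights. She has not moved since, so she is still free. Different such collisions give different women. Hence $q_c(g)\le1+o(1)$. The same bound held at the end of each earlier stage, so Lemma~\ref{sequence} gives $\sum_i g_i\le(1+o(1))(1+\ln K)$. The sum therefore never reaches $3\ln K$, and our supposition holds throughout the window.

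Conversely, at the end of stage $c$ every free woman has weight greater than $c$. She must then have a read relevant offer; let $e$ be her last one. If she was held through $e$ at clock $\sigma$, then her weight equals that of the first beater of $e$, which is at most $c$. So $e$ is $\sigma$-live, and it forms a collision with its first beater. If at most $d$ women are exhausted, it follows that $q_c(g)\ge1-o(1)$.

The window multiplies the clock by $1+\delta\sum_i g_i$. It therefore increases the progress by
\[
(1+o(1))\,\frac12\sqrt{\frac{ks}{n}}\sum_i g_i=(1+o(1))\,\frac{\sqrt\lambda}{\gamma\ln n}\sum_i g_i .
\]
Lemma~\ref{sequence} completes the proof.
\end{proof}

Let $\Gamma$ be the bipartite graph on $M\cup P$ whose edges are the relevant offers of a window. An edge is \emph{primary} if it is the offer through which a woman is held at clock $\sigma$, or if it is her first $\sigma$-live offer. All other edges are \emph{secondary}. A \emph{cluster} is a connected component of the graph of primary edges. The \emph{surplus} of a graph is its number of edges minus its number of vertices.

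\begin{lemma}\label{sparse}
Fix $\alpha,\eta\in(0,1)$, and let $\xi=\alpha\eta/4$. W.h.p.\ the following hold at the start of a given window, if it starts at a clock $\sigma\le2n/s$.
\begin{enumerate}
\item Every cluster has at most $\Lambda$ vertices.
\item The clusters that contain a cycle have at most $n^\xi$ vertices in total.
\item Every subgraph of $\Gamma$ with $t\le n^{1-\alpha}$ secondary edges has surplus at most $\eta t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on what has been read, which we may assume to satisfy (F1) and Lemma~\ref{regular}(1). Direct the primary edges from each man to the woman he holds, and from each woman along her first $\sigma$-live offer. Every vertex then has out-degree at most $1$, and the women's out-edges are independent. Each leads to any given man with probability at most $\rho$.

If void offers are counted, the recipient of a woman's first live offer is chosen in proportion to the thresholds. That offer is void with probability at most $\Lambda/n$. So by Lemma~\ref{regular}(1), with probability at least $1/\Lambda$ her out-edge is absent or leads to a vacant man, who has no out-edge. Hence w.h.p.\ all directed paths have fewer than $\ell$ vertices, for some $\ell\le\Lambda$.

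Fix a vertex $z$. Let $N$ be the number of vertices that reach $z$ within $\ell$ steps, and let $r=\lceil\ln n\rceil$. To bound $\mathbb E N^r$, choose $r$ starting vertices one at a time and expose their paths. Let $A$ consist of $z$, the vertices exposed so far, and the men who hold any of these. Then $|A|\le2(r\ell+1)$. The next path must start in $A$, or enter $A$ along a newly exposed edge. The expected number of successful choices for it is thus at most $|A|(1+3n\ell\rho)\le\Lambda$. So $\mathbb E N^r\le\Lambda^r$, and $N\le e^3\Lambda$ except with probability $n^{-3}$. Each cluster has a vertex that is reachable from all its other vertices, so Part~1 follows.

The expected number of men on directed cycles of length at most $\ell$ is at most $n\ell\rho\le\Lambda$. Markov's inequality and Part~1 give Part~2.

For Part~3, condition also on the primary edges. Any $t$ given pairs are all secondary edges with probability at most $\rho^t$. Every cluster contains at most one cycle. So a subgraph that has $t$ secondary edges and meets $j$ acyclic clusters has surplus at most $t-j$. If Part~3 fails, there are therefore $t\ge1$ and $j<(1-\eta)t$ acyclic clusters which, together with the cyclic clusters, span $t$ secondary edges. For given $t$ and $j$, this has probability at most
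\[
\frac{(3n)^j}{j!}\cdot\frac{\bigl((\Lambda t+n^\xi)^2\rho\bigr)^t}{t!}
\le\Bigl(\Lambda n^{2\xi}(t/n)^{\eta}\Bigr)^t\le\bigl(\Lambda n^{-\alpha\eta/2}\bigr)^t .
\]
Summing over $j$ and $t$ completes the proof.
\end{proof}

Each exploration below has $O(\ln n)$ windows, so w.h.p.\ Lemma~\ref{sparse} holds for all of them.

\subsection{Proof of Theorem~\ref{manip}}\label{proof-manip}

The theorem is trivial if $\theta=1$, so let $\theta=1/\sqrt\lambda<1$. It suffices to obtain an average rank of at most $n^{\theta+4\eps}$ for every $\eps>0$ with $\theta+4\eps<1$.

Set aside disjoint groups $C_0$, $G_j$ and $G'_j$ of members of $C$, for $0\le j\le\log_2n$, each of size $k'=\lfloor k/\ln^2n\rfloor$. Let $D$ be the rest of $C$, let $P=W\setminus C$, and let $y_0=0$. A man's seed is thus his best offer from $D$.

\begin{defn}[Shield]
A \emph{shield} consists of $d+1$ women from $P\cup C_0$, called \emph{roots}, and a set $\mathcal A$ of seeds and offers of $P$, such that both of the following hold.
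\begin{enumerate}
\item If $\mathcal A$ contains an offer of $u\in P$, then each earlier offer of $u$ is beaten by an offer in $\mathcal A$.
\item Each offer of a root is beaten by an offer in $\mathcal A$, with at most $b$ exceptions if she is in $C_0$.
\end{enumerate}
Its \emph{size} is $|\mathcal A|$.
\end{defn}

\begin{lemma}\label{shield}
Mark each man independently with probability $n^{-\eps}$. W.h.p.\ there is a shield of size at most $n^{\theta+\eps}$ that contains no seed of a marked man.
\end{lemma}

\begin{proof}
Declare void all offers of $D$ to marked men. We run the exploration, and stop early if $d+1$ women become exhausted. A \emph{record} is a seed, or an offer of $P$ that was its recipient's best when it was read. First beaters are records. A seed has \emph{cost} $1$. The cost of any other record is $1$ plus the total cost of the first beaters of its maker's earlier offers. By induction, a record of cost $c$ lies in a set of at most $c$ records that satisfies the first condition on a shield.

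We reach clock $\sigma_0$ in rounds. In a round that starts at clock $\sigma$, each woman who is then free advances to her first $\sigma$-live offer, or to exhaustion. All of her earlier offers are beaten by records read before the round. So by (F1), a round multiplies the largest cost by at most $\Lambda$. By Lemma~\ref{regular}(2,3), it advances the clock by $(1+o(1))k$. After $O(\sqrt{\ln n})$ rounds, the clock passes $\sigma_0$ and all costs are $n^{o(1)}$.

Next we run $K$-windows, with $K=\lfloor e^{(\ln\ln n)^2}\rfloor$, until the progress is at least $1+\eps/2$. By Lemma~\ref{window}, this takes at most $(1+\eps/2+o(1))\,\theta\ln n/\ln K$ windows.

We claim that a window multiplies the largest cost by at most $K\Lambda$. Unfold a record read during the window into a tree. The children of a node are the first beaters of its maker's earlier relevant offers. The weight of the record, which is at most $K$, counts the nodes whose makers were free at the start of the window. These include all leaves, so fewer than $K$ nodes have two or more children.

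Every other node is the first live offer of a woman who was held at the start of the window. Its only child is an offer to the man who held her. A chain of such nodes follows primary edges, so it has length at most $\Lambda$ by Lemma~\ref{sparse}. The tree therefore has at most $K\Lambda$ nodes. The maker of each node has at most $\Lambda$ earlier offers that are not relevant, and their first beaters were read before the window. This proves the claim.

Since $\Lambda=K^{o(1)}$, all costs remain at most $n^{\theta+\eps/2+o(1)}$. If $d+1$ women become exhausted, take them as the roots. Otherwise, the final thresholds sum to at most $(1-\eps/2)s$. The offers of $C_0$ are independent of the exploration. By \eqref{tail}, each woman in $C_0$ has at most $b$ live offers with probability at least $n^{-1+\eps/2}/\Lambda$, independently of the others. W.h.p.\ there are $d+1$ such women, and we take them as the roots.

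In both cases, let $\mathcal A$ be generated by the first beaters of the roots' beaten offers. Its size is at most $(d+1)\Lambda n^{\theta+\eps/2+o(1)}\le n^{\theta+\eps}$.
\end{proof}

A shield may use two seeds of the same woman, and she cannot guard both men. The marks allow us to avoid this.

\begin{lemma}\label{labels}
Let $q\in[0,1]$, and let $\mathcal F$ be a family of subsets of $M$, each of size at most $q|D|$. Compare two experiments. In the first, each man is marked independently with probability $q$. In the second, each man gets an independent uniform label from $D$. The probability that some set in $\mathcal F$ has distinct labels is at least the probability that some set in $\mathcal F$ has no marked man.
\end{lemma}

\begin{proof}
Move the men one at a time from the first experiment to the second. Call a set good if its men in the first experiment are unmarked and its men in the second have distinct labels. When moving $m$, condition on all other men. The probability that a good set exists depends on the treatment of $m$ only if no good set avoids $m$, and some set containing $m$ is good apart from $m$. In that case, the probability is $1-q$ before the move. After it, the probability is at least $1-q$, since that set uses at most $q|D|$ labels.
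\end{proof}

Condition on the values of the seeds and on the offers of $P\cup C_0$. By symmetry, the makers of the seeds are independent and uniform in $D$. Let $\mathcal F$ consist of the sets of men whose seeds are used by shields of size at most $n^{\theta+\eps}$, and note that $n^{\theta+\eps}\le n^{-\eps}|D|$. By Lemmas~\ref{shield} and~\ref{labels}, w.h.p.\ there is such a shield whose seeds come from distinct women. Fix one.

\paragraph{Guardians.}
For a man who receives an offer in $\mathcal A$, the maker of the best such offer is his \emph{guardian}. Call the roots and the guardians in $P$ \emph{sensitive}. There are $O(n^{\theta+\eps})$ sensitive women.

Let $p=n^{-\theta-2\eps}$. A man without a guardian is \emph{dangerous} if $\rho<X_{mu}\le p$ for some sensitive $u$. He has \emph{scale} $j$ if the least such score lies in $(2^{-j},2^{-j+1}]$. By (F2), there are $O(n^{1+\theta+\eps}2^{-j})$ dangerous men of scale $j$, and $O(n^{1-\eps})$ in total.

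Say that $m$ is \emph{adjacent} to $z\in G_j\cup G'_j$ if
\[
2^{-j-1}<X_{mz}\le2^{-j}\qquad\text{and}\qquad Y_{mz}\le2^jn^{\eps-1}.
\]
Let $\Delta_j$ be a man's expected number of neighbours in $G_j$. If $2^{-j}\ge\rho/2$, then $\Delta_j\ge\ln^2n$. If $2^{-j}\ge n^{\eps-1}$, then $\Delta_j=n^{\eps-o(1)}$. By Chernoff's bound and a union bound over sets of at most $\lceil k'/\Delta_j\rceil$ men, w.h.p., whenever $2^{-j}\ge\rho/2$,
\begin{equation}\label{expand}
\text{any $t$ men have at least $\min\{t\Delta_j,k'\}/4$ neighbours in each of $G_j$ and $G'_j$.}
\end{equation}
By Hall's theorem, we can give the dangerous men of scale $j$ distinct adjacent guardians in $G_j$.

\paragraph{The manipulation.}
Each guardian in $C$ moves her man to the top of her list. Each root in $C_0$ blacklists the at most $b$ men to whom she has an offer that is not beaten in $\mathcal A$. Each woman in a group $G'_j$ moves her neighbours to the top of her list. No other changes are made.

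We claim that some man makes a proposal with score $X$ greater than $p$. Suppose not. We first show that no man is rejected by his guardian. Consider the first such rejection, of $m'$ by $u$. Then $u\in P$, and she has a proposer $m$ whom she truly prefers to $m'$, with $X_{mu}\le p$.
\begin{itemize}
\item If $X_{mu}\le\rho$, then $u$ has an offer to $m$ that precedes her offer to $m'$. It is beaten in $\mathcal A$, so $m$ has a guardian whom he prefers to $u$.
\item If $X_{mu}>\rho$, then $m$ either has a guardian from the shield, whose score is at most $\rho$, or is dangerous. Again he has a guardian whom he prefers to $u$.
\end{itemize}
So $m$ was rejected by his guardian earlier, which is a contradiction. The same two cases now show that a root receives proposals only from men she blacklists. W.h.p.\ every man gives some woman a score above $p$, so by our supposition no man is rejected by all women. Hence all $n$ men are matched to the $n-1$ women who are not roots, which is impossible. This proves the claim.

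\paragraph{The ranks.}
Suppose that $t$ men have final scores above $2^{-j}$. Each has proposed to all of his neighbours in $G'_j$. Each of these women therefore ends with one of her own neighbours, whose score exceeds $2^{-j-1}$. Start from the man given by the claim, and apply \eqref{expand} at $O(1/\eps)$ consecutive scales. We obtain a set $J$ of at least $k'/4$ men with final scores above $cp$, where $c>0$ depends only on $\eps$.

For $w\in W$, let $Y_w(J)$ be the least $Y_{mw}$ over all $m\in J$ with $X_{mw}\le cp$, or $1$ if there is no such man. For a fixed $J$ of size at least $k'/4$, these variables are independent. They are dominated by exponential variables of mean $\mu=O(1/(k'p))=n^{\theta+2\eps-1+o(1)}$. So their sum exceeds $8n\mu$ with probability at most $2^{n+d}e^{-4n}$. By a union bound, w.h.p.\ $\sum_wY_w(J)\le8n\mu$ for all such $J$.

A truthful woman has final score at most $Y_w(J)$. So does a woman in $G'_j$, unless she ends with a neighbour. Only the groups $G'_j$ with $2^{-j}\ge cp$ were used above, and we let the other groups $G'_j$ be truthful. A woman in $G'_j$ who was made to prefer her neighbours, and ends with one, then has score $O(n^{\theta+3\eps-1})$.

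The guardians in $G_j$ have total score $O(n^{1+\theta+\eps}2^{-j})\cdot2^jn^{\eps-1}=O(n^{\theta+2\eps})$. The roots and the guardians in $D$ have total score $O(n^{\theta+\eps})$. The women's total score is thus $O(n^{\theta+3\eps})$, and by (F2) their average rank is at most $n^{\theta+4\eps}$. \qed

\subsection{Proof of Theorem~\ref{tight}}

Here we use explorations with $C\subseteq D$, $P=W\setminus D$ and $y_0=k/(n\ln n)$. They do not depend on the manipulation.

Let $\nu$ be the outcome of a $(C,b)$-manipulation, and consider the start of a window. A man is \emph{ahead} if his score in $\nu$ is below his threshold. Let $U$ be the set of partners of the men who are ahead. Each $u\in U$ belongs to $P$ and has a live offer to $\nu(u)$, which we call her \emph{target}. Her relevant offers at earlier positions are her \emph{obstacles}.

If $u$ has an obstacle to $m$, then she prefers $m$ to $\nu(u)$. By Lemma~\ref{root}, $m$ prefers $\nu(m)$ to $u$. Hence $m$ is ahead, and the target of $\nu(m)$ beats the obstacle. Let $E$ be the total number of unread obstacles.

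\begin{lemma}\label{contract}
Let $K\ge10$. Suppose that the conclusions of Lemma~\ref{sparse} hold with $\eta=1/(4K)$ at the start of a $K$-window, and that $E\le n^{1-\alpha}$. Then the value $E'$ of $E$ after the window is at most $3E/K$. If $E=0$, then every man who is ahead after the window lies in a cyclic cluster of $\Gamma$.
\end{lemma}

\begin{proof}
Form a digraph on $U$, with an arc $u\to\nu(m)$ for each obstacle of $u$ to a man $m$. Call $u$ a \emph{source} if she is free at the start of the window. Her number of unread obstacles is
\begin{equation}\label{degree}
\mathrm{outdeg}(u)+\ind{u\text{ is a source}}-1 .
\end{equation}
The obstacles and targets form a subgraph of $\Gamma$ with $E$ secondary edges. Contracting the targets turns it into our digraph. Thus every subgraph of the digraph has surplus at most $\eta E$.

Let $\omega(u)=\infty$ if a directed cycle is reachable from $u$. Otherwise let
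\[
\omega(u)=\ind{u\text{ is a source}}+\sum_{u\to u'}\omega(u'),
\]
which is the number of directed paths from $u$ to sources. Call $u$ \emph{light} if $\omega(u)\le K$, and \emph{heavy} otherwise.

\emph{The target of a light woman $u$ is read during the window, with weight at most $\omega(u)$.} We prove this by induction along the arcs. For each arc $u\to u'$, the target of $u'$ is read with weight at most $\omega(u')$, and it beats the corresponding obstacle. The first beater of that obstacle is read no later, so its weight is no larger. Hence the weight of $u$ is at most $\omega(u)\le K$ until her target is read. At the end of the window she cannot be held through an obstacle, and she cannot be free with weight at most $K$. So her target has been read.

In particular, only partners of heavy women remain ahead. If $E=0$, then by \eqref{degree} $\omega$ takes only the values $1$ and $\infty$, and all edges involved are primary. This proves the last claim of the lemma.

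For a heavy $u$, let $h(u)$ be her number of arcs to heavy women. Call her \emph{loaded} if
\[
\ind{u\text{ is a source}}+\sum_{u\to u',\ u'\text{ light}}\omega(u')>K .
\]
We claim that she contributes at most $h(u)-1+\ind{u\text{ is loaded}}$ to $E'$. This number is nonnegative, so we may assume that her partner is still ahead. Each of her remaining unread obstacles corresponds to an arc to a heavy woman. If she ends the window held, then the offer through which she is held gives one more such arc. If she ends it free, then her weight exceeds $K$. In that case, either a read obstacle gives one more such arc, or she is loaded. This proves the claim, and summing it gives
\begin{equation}\label{heavy}
E'\le(\text{surplus of the subgraph induced by the heavy women})+(\text{number of loaded women}).
\end{equation}

Split each loaded $u$ into two vertices $u$ and $u^*$, joined by an edge. The vertex $u^*$ takes over her arcs to light women and her status as a source. Every subgraph still has surplus at most $\eta E$. Consider the undirected graph induced by the light women and the starred vertices. Let $L$ be the number of its components that contain a starred vertex.

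Take the heavy subgraph, the edges $uu^*$, and a spanning tree of each of these $L$ components. By \eqref{heavy}, this subgraph has surplus at least $E'-L$. Hence $E'\le L+\eta E$.

At most $\eta E$ of the $L$ components have positive surplus. Each of the others has at most one cycle, so any two of its vertices are joined by at most two paths. More than $K$ paths lead from a starred vertex in it to sources, so it contains more than $K/2$ sources. As it is connected, the sum of \eqref{degree} over its vertices is at least $K/2-1$. These sums add up to at most $E$. Therefore
\[
E'\le2\eta E+\frac{E}{K/2-1}\le\frac{3E}{K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tight}]
We may assume that $\eps<\theta$. Call an outcome $\nu$ \emph{successful} if at least $n^{1-\eps/6}$ women have rank less than $n^{\theta-\eps}$ in it.

We first show that w.h.p., in every successful outcome, fewer than $j=\lceil n^{\theta-\eps/2}\rceil$ women outside $C$ have scores above $y_0$. Let $x=n^{2\eps/3-\theta}$. By (F2), a woman of rank less than $n^{\theta-\eps}$ has score at most $3n^{\theta-\eps-1}$. W.h.p.\ only $O(n^{1-\eps/3})$ pairs have $X_{mw}\le x$ and $Y_{mw}\le3n^{\theta-\eps-1}$. So in a successful outcome, at least $n^{1-\eps/6}/2$ men have scores above $x$.

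By Lemma~\ref{root}, such a man $m$ and a woman $w\notin C$ with score above $y_0$ cannot have both $X_{mw}\le x$ and $Y_{mw}\le y_0$. For a fixed set of $j$ women, each man independently has no such pair with probability at most $\exp(-n^{\eps/6}y_0/2)$. The probability that $n^{1-\eps/6}/2$ men have none is thus at most $\exp(-ny_0/5)$. There are only $\exp(o(ny_0))$ sets of $j$ women, so the claim follows.

Partition $W$ into at most $\Lambda$ blocks of size at most $k/\ln n$. Fix a block, and let $D$ be its union with $C$. Run the exploration in any order until clock $\sigma_0$. This is possible by Lemma~\ref{regular}(2), since only $O(\sigma_0)=o(nk/\sigma_0)$ women can be exhausted by then. Every woman in $U$ lies outside $C$ and has score above $y_0$. Hence every successful outcome now has $E\le\Lambda j\le n^{\theta-\eps/3}$.

Let $K$ be a large constant, and run
\[
\left\lceil\frac{(\theta-\eps/3)\ln n}{\ln(K/3)}\right\rceil+2
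\]
$K$-windows. We have $\sqrt\lambda\,(\theta-\eps/3)<1$. So if $K$ is large enough, Lemma~\ref{window} shows that the progress stays below a constant smaller than $1$. By Lemma~\ref{contract} with $\alpha=\eps/3$, every successful outcome has $E=0$ before the last window. Let $Z$ be the set of men in the cyclic clusters of that window. Then $|Z|\le\sqrt n$, and at the end no man outside $Z$ is ahead, for any successful outcome.

By Lemma~\ref{regular}(1), there is a constant $\beta>1$ such that at least $\beta s|D|$ men outside $Z$ end with a seed from $D$ as their best offer. Such a man is not ahead, so he weakly prefers the maker of his seed to his situation in $\nu$. He has therefore proposed to her in the run that produced $\nu$.

The exploration and the set $Z$ depend on the offers of $D$ only through the value of each man's best offer from $D$. Given these values and the offers of $P$, the makers of these best offers are independent and uniform in $D$. The number of such men whose seed comes from a given $w\in D$ thus dominates a binomial variable of mean $\beta s$. By \eqref{tail}, it is at most $b+1$ with probability at most $\Lambda n^{-\beta}$.

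Hence w.h.p.\ every woman in the block receives at least $b+2$ proposals in every run with a successful outcome. A union bound over the blocks extends this to all of $W$. By Lemma~\ref{root}, w.h.p.\ no successful outcome exists.
\end{proof}

\end{document}
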